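\documentclass[journal,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bU}{{\boldsymbol{U}}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\Ci}{C_{\mathrm{i}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Monotonic Capacity of Static Channels with Unbounded Cost:
A Proof from the Definition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agrell proved that the information capacity of a static memoryless channel is a nondecreasing function of the exact mean cost, provided that the cost function takes every nonnegative value. The known proofs rest on the concavity of mutual information in the input distribution. Here the theorem is proved, in the same generality and with the same input distributions, directly from the definition of mutual information by finite partitions. No information inequality or chain rule is used, only the continuity of $u\log u$. The same few lines prove Agrell's theorem for static interference channels whose independent users share one distribution up to scaling. That theorem previously needed a separate lemma and an entropy correction, and an example shows that the capacity in it need not be concave.
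\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ince} Shannon \cite{shannon48}, the capacity of a memoryless channel has been computed by maximizing mutual information over the admissible inputs. If the mean power is only bounded from above, a larger power admits more inputs, and the capacity cannot fall. In optical communications, the power is often prescribed exactly. Different powers then admit disjoint sets of inputs, and many lower bounds on the capacity of the nonlinear fiber pass through a peak and decay \cite{mitra01,essiambre10}.

Agrell showed that the capacity itself never decays, as long as the channel law does not depend on the input distribution. He proved this for power in \cite{agrell11} and for every cost function onto $[0,\infty)$ in \cite[Th.~1]{agrell15}. His proof has two ingredients. The first is a construction: an input $\bX'$ is replaced, with a small probability $\epsilon$, by an expensive \emph{satellite}, which lifts the mean cost to the required level (see also \cite{agrell12}). The second is the estimate
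\begin{equation}\label{eq:old}
I(\bX;\bY)\ge I(\bX;\bY|Q)\ge(1-\epsilon)I(\bX';\bY'),
\end{equation}
where $\bX$ is the new input and $Q$ indicates the replacement. The first inequality is the concavity of mutual information in the input distribution. It is derived from the Markov chain $Q\to\bX\to\bY$, the chain rule, and the nonnegativity of mutual information, all of which are needed for arbitrary distributions.

The shortest published account that we know is by Yousefi and Kschischang \cite[Sec.~II-B]{yousefi14}, who take a single symbol as the satellite and refer to Agrell for the factor $1-\epsilon$. One can also deduce from the concavity of mutual information that the capacity is concave in the cost, and then use the familiar fact that a nonnegative concave function on a half-line is nondecreasing (see \cite{pirandola26} for a recent use of this fact). Both versions rely on the same inequality as \eqref{eq:old}. When interfering users change their distributions together with the primary user, that inequality no longer suffices, and \cite[Lemma~3, Th.~4]{agrell15} adds a lemma on conditional mutual information and an entropy correction.

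In this paper, we keep Agrell's construction and dispense with the estimate. Mutual information is defined as a supremum over finite quantizers. If the quantizer is fixed \emph{before} the satellite is chosen, then the satellite changes finitely many probabilities by at most $\epsilon$ each, and continuity finishes the proof. Conditional information, the Markov chain, the chain rule, and concavity all disappear, and the interference channel needs no further tool.

The ingredients are not new. The limiting step is the classical argument for the lower semicontinuity of mutual information \cite{gky56,pinsker64}, which is carried out below rather than cited. Agrell himself remarks, as intuition, that the new input distribution approaches the old one. Our contribution is to observe that this remark becomes a complete proof once the quantizer is fixed.

\section{Channel Capacity and Cost}\label{sec:def}

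The channel input $\bX$ and output $\bY$ take values in measurable spaces $\X$ and $\Y$. In \cite{agrell15} these are subsets of $\R^n$, but no such structure is needed, and no densities are assumed.

A \emph{quantizer} is a pair of finite measurable partitions, $\{A_j\}$ of $\X$ and $\{B_l\}$ of $\Y$. It reduces the distribution of $(\bX,\bY)$ to a finite \emph{table} $p$ with entries
\begin{equation*}
p_{jl}\triangleq\Pr\{\bX\in A_j,\ \bY\in B_l\}.
\end{equation*}
With $\phi(u)\triangleq u\log_2u$ and $\phi(0)\triangleq0$, the mutual information of the table is
\begin{equation*}
J(p)\triangleq\sum_{j,l}\phi(p_{jl})
-\sum_j\phi\Big(\sum_l p_{jl}\Big)
-\sum_l\phi\Big(\sum_j p_{jl}\Big).
\end{equation*}
Since $\phi$ is continuous on $[0,1]$ and the sums are finite, $J$ is continuous on the tables of any fixed size.

The \emph{mutual information} of $\bX$ and $\bY$ is
\begin{equation}\label{eq:mi}
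I(\bX;\bY)\triangleq\sup_{\text{quantizers}}J(p).
\end{equation}
This is the standard definition for arbitrary distributions \cite[Sec.~8.5, eq.~(8.54)]{cover06}. It is also the one that Agrell adopts to cover distributions without a density \cite[footnote~3]{agrell11}, \cite[footnote~1]{agrell15}.

A \emph{cost function} is a measurable map $b:\X\to[0,\infty)$. Let $\Omega(\beta)$ denote the set of input distributions $P$ under which $\E[b(\bX)]=\beta$. The \emph{information capacity} at exact cost $\beta$ is
\begin{equation}\label{eq:ci}
\Ci(\beta)\triangleq\sup_{P\in\Omega(\beta)}I(\bX;\bY),
\end{equation}
which may be infinite. Thus $\Ci(\beta)$ is the supremum of $J$ over all tables that can be produced at cost $\beta$.

\section{Point-to-Point Channels}\label{sec:p2p}

The two hypotheses, and their names, are taken from \cite{agrell15}.

\begin{definition}
A memoryless channel is \emph{static} if one Markov kernel $W(\cdot|\bx)$ gives the distribution of the output given the input $\bx$, whichever input distribution is used.
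\end{definition}

On a static channel, the table of an input distribution $P$ is linear in $P$:
\begin{equation}\label{eq:table}
p_{jl}=\int_{A_j}W(B_l|\bx)\,P(d\bx).
\end{equation}

\begin{definition}
A cost function is \emph{unbounded} if it takes every value in $[0,\infty)$.
\end{definition}

The main example is the power $b(\bx)=\|\bx\|^2$ on $\R^n$. We write $\delta_\bx$ for the unit mass at $\bx$.

\begin{theorem}[Monotonic Channel Capacity {\cite[Th.~1]{agrell15}}]\label{th:main}
For every static point-to-point channel and every unbounded cost function, $\Ci(\beta)\ge\Ci(\beta')$ whenever $\beta\ge\beta'\ge0$.
\end{theorem}

\begin{IEEEproof}
Fix $P'\in\Omega(\beta')$ and a quantizer, and let $p'$ be their table. For $0<\epsilon\le1$, take a symbol $\bx_\epsilon$ of cost $\beta'+(\beta-\beta')/\epsilon$. Then
\begin{equation}\label{eq:mix}
P_\epsilon\triangleq(1-\epsilon)P'+\epsilon\,\delta_{\bx_\epsilon}
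\end{equation}
has mean cost $\beta$. By \eqref{eq:table}, its table $p_\epsilon$ differs from $p'$ by at most $\epsilon$ in each entry. Since $J$ is continuous,
\begin{equation}\label{eq:limit}
\Ci(\beta)\ge J(p_\epsilon)\longrightarrow J(p')
\qquad\text{as }\epsilon\to0.
\end{equation}
The supremum of $J(p')$ over all $P'$ and all quantizers is $\Ci(\beta')$.
\end{IEEEproof}

The reason behind the theorem is that a rare symbol can contribute any amount to the mean cost, but no more than its own probability to a table. The symbols $\bx_\epsilon$ need not converge, and the channel may treat them arbitrarily. The proof covers infinite capacities and does not select a capacity-achieving distribution, which may fail to exist (Sec.~\ref{sec:attain}). It does not yield the explicit factor $1-\epsilon$ in \eqref{eq:old}, which the theorem does not require.

As in \cite{agrell15}, it follows that the two usual cost constraints are interchangeable.

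\begin{corollary}\label{cor:equal}
For a static point-to-point channel and an unbounded cost function, the supremum of $I(\bX;\bY)$ subject to $\E[b(\bX)]\le\beta$ equals $\Ci(\beta)$.
\end{corollary}

\begin{IEEEproof}
This supremum is $\sup_{0\le\beta'\le\beta}\Ci(\beta')$, and Theorem~\ref{th:main} applies.
\end{IEEEproof}

\emph{Remark:} No work is concealed in the agreement between \eqref{eq:mi} and the integral formula for mutual information. That agreement was not used above, and a reader who starts from the integral does not need it either. Suppose that the channel has a jointly measurable density $w(\by|\bx)$, and let $g$ be the output density under $P$. In nats, the integral formula can be written as
\begin{equation}\label{eq:integral}
\iint\psi\big(w(\by|\bx),g(\by)\big)\,d\by\,P(d\bx),
\end{equation}
where $\psi(u,v)\triangleq u\ln(u/v)-u+v\ge0$, because the integrals of the last two terms cancel. With $\psi(0,v)=v$ and $\psi(u,0)=\infty$ for $u>0$, the function $\psi$ is continuous in $v$. The sum of $\epsilon\,w(\cdot|\bx_\epsilon)$ over $\epsilon=1/2,1/4,\ldots$ has integral $1$, so its terms tend to zero almost everywhere. Along this sequence, the output density under $P_\epsilon$ therefore converges almost everywhere to the one under $P'$. Discarding the contribution of $\bx_\epsilon$ to the outer integral and applying Fatou's lemma shows that the lower limit of \eqref{eq:integral} under $P_\epsilon$ is at least its value under $P'$. This takes the place of \eqref{eq:limit}.

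\section{Interference Channels}\label{sec:ic}

Now let $k$ independent users send $\bX_1,\ldots,\bX_k$, and let the primary receiver observe $\bY_1$. The channel is static if the distribution of $\bY_1$ given all $k$ inputs is a fixed Markov kernel. If users $2,\ldots,k$ keep their distributions fixed, averaging over them gives a static point-to-point channel, to which Theorem~\ref{th:main} applies.

The harder case in \cite[Sec.~IV-B]{agrell15} is the one in which all users share a distribution, up to given scale factors $\alpha_1,\ldots,\alpha_k>0$. That is, $\bX_i=\bU_i/\alpha_i$, where $\bU_1,\ldots,\bU_k$ are independent with a common distribution $P$ on $\X\subseteq\R^n$. The \emph{constrained information capacity} of the primary user is
\begin{equation*}
C_1(\beta)\triangleq\sup_{P\in\Omega(\beta)}I(\bX_1;\bY_1).
\end{equation*}
The table of $(\bX_1,\bY_1)$ is no longer linear in $P$, but a satellite still moves it only slightly.

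\begin{theorem}[Equal Distributions {\cite[Th.~4]{agrell15}}]\label{th:ic}
For every static $k$-user interference channel and every unbounded cost function, $C_1(\beta)\ge C_1(\beta')$ whenever $\beta\ge\beta'\ge0$.
\end{theorem}

\begin{IEEEproof}
Fix $P'\in\Omega(\beta')$ and a quantizer for $(\bX_1,\bY_1)$, and let $p'$ be their table. Let $p_\epsilon$ be the table when $P'$ is replaced by the distribution $P_\epsilon\in\Omega(\beta)$ in \eqref{eq:mix}. The $k$-fold product of $P_\epsilon$ is a mixture in which the $k$-fold product of $P'$ has weight $(1-\epsilon)^k$. Hence $p_\epsilon$ differs from $p'$ by at most $1-(1-\epsilon)^k$ in each entry, and
\begin{equation*}
C_1(\beta)\ge J(p_\epsilon)\longrightarrow J(p')
\qquad\text{as }\epsilon\to0.
\end{equation*}
The supremum of $J(p')$ is $C_1(\beta')$.
\end{IEEEproof}

\section{Examples}

The following examples are not needed for the proofs. The first explains why the satellite was kept, and the second shows that the argument is not concavity in another form. In both, $\X=\R$, $b(x)=x^2$, and the output is binary.

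\subsection{A Supremum That Is Not Attained}\label{sec:attain}

Let the inputs $0$ and $1$ be received without error, and let every other input produce a uniformly random bit. With $\rho\triangleq\Pr\{X\notin\{0,1\}\}$,
\begin{equation*}
I(X;Y)=H(Y)-H(Y|X)\le1-\rho,
\end{equation*}
where $H$ denotes entropy. The uniform distribution on $\{0,1\}$ gives $\Ci(1/2)=1$, so by Theorem~\ref{th:main}, $\Ci(\beta)=1$ for all $\beta\ge1/2$.

If $\beta>1$, every input of power $\beta$ has $\rho>0$, and none attains the supremum.\footnote{The proof of \cite[Th.~1]{agrell15} selects a capacity-achieving distribution. This is easily repaired by using a maximizing sequence.} Along any sequence of inputs that approaches it, $\rho\to0$, while the symbols outside $\{0,1\}$ contribute at least $\beta-1$ to the power. For this channel, rare expensive symbols are thus the only way to approach the capacity.

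\subsection{A Capacity That Is Not Concave}

Let $k=2$ and $\alpha_1=\alpha_2=1$. Let $Y_1=1$ if $X_1=X_2=1$, and $Y_1=0$ otherwise. At power $\beta$, each user sends the symbol $1$ with probability at most $\beta$, so $\Pr\{Y_1=1\}\le\beta^2$. Since $I(X_1;Y_1)\le H(Y_1)$,
\begin{equation*}
C_1(\beta)\le H_2(\beta^2),\qquad0\le\beta\le1/2,
\end{equation*}
where $H_2(u)\triangleq-\phi(u)-\phi(1-u)$. In particular, $C_1(0)=0$ and $C_1(\beta)/\beta\to0$ as $\beta\to0$.

On the other hand, the uniform distribution on $\{0,1\}$ gives $C_1(1/2)\ge H_2(1/4)-1/2>0.3$. If $C_1$ were concave, it would satisfy $C_1(\beta)/\beta\ge2C_1(1/2)>0.6$ for $0<\beta\le1/2$. Hence $C_1$ is not concave, although it is nondecreasing by Theorem~\ref{th:ic}.

\section{Summary and Conclusions}

For static memoryless channels and cost functions that take every nonnegative value, three results of \cite{agrell15} were obtained from the definition of mutual information and the continuity of $u\log u$:
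\begin{itemize}
\item The point-to-point information capacity is nondecreasing in the exact mean cost.
\item It is unchanged if the exact cost is replaced by an upper bound.
\item The constrained information capacity of the primary user is nondecreasing when finitely many independent users share one distribution up to scaling.
\end{itemize}
The operational statements \cite[Th.~2 and~5]{agrell15} also involve coding arguments, which were not revisited here.

All three results have the same cause: every table that can be produced at one cost is a limit of tables produced at any given higher cost. They therefore remain true if $J$ is replaced by any other function that is continuous on the tables of each fixed size.

\end{document}
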